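# Near-Tight Welfare Bounds for Pure Equilibria of First-Price Savings Circles

Claude

*Autonomous unpublished manuscript*

## Abstract

In a first-price rotating savings and credit association (rosca), members bid for a common pot in each round, and the winning bid is divided among the other members. Abebe, Eck, Ikeokwu and Taggart bounded the price of anarchy of this mechanism by $(2e+1)e/(e-1)\approx 10.18$. In the setting of their proof (quasilinear utilities, full information, pure strategies and deterministic rules), we lower the bound to $(e-1)/(e-2)\approx 2.393$, with no restriction on overbidding. We also construct equilibria whose welfare ratio exceeds $2.282$, so our bound is within $5\%$ of the best possible.

We then allow mixed strategies and independent private values. If losing bids stay hidden, the price of anarchy is at most $2e^2/(e-1)\approx 8.60$. If all bids are announced and ties are broken by lottery, it is $\Theta(\sqrt n)$ for $n$ members.

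## 1 Introduction

A rosca lets a group save and borrow without a bank. Its members pay into a pot at regular meetings, and each takes the pot home once. Such arrangements are found throughout the world (Ardener 1964). An early pot is worth more than a late one, and many groups settle the order by auction. The proceeds stay within the group: the winner's bid is returned to the others as a rebate.

The economic theory of roscas goes back to Besley, Coate and Loury (1993, 1994); Appendix A discusses related work. Abebe, Eck, Ikeokwu and Taggart (2022) introduced worst-case welfare analysis to the subject. Their Theorem 3 bounds the price of anarchy of the sequential first-price rosca by $(2e+1)e/(e-1)\approx10.18$. Assuming that nobody overbids, they obtain $3e/(e-1)\approx4.75$. Their example of an inefficient first-price equilibrium has ratio $4/3$. We know of no later improvement to these numbers.

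This work closes most of the gap. The difficulty is that future rebates can make it rational to pay more for a pot than it is worth. The earlier analysis bounds total payments and then applies smoothness. We use two further constraints. First, prices cannot rise quickly, since a late winner could have bought an earlier pot. Second, a participant who can afford to wait is hard to punish, since the bids needed to shut her out also pay her rebates.

Our results assume values that are nonnegative and nonincreasing over time. Utilities are quasilinear except in the second item.

- **Main result.** Under full information and deterministic rules, every pure Nash equilibrium achieves at least an $(e-2)/(e-1)$ fraction of the optimal welfare (Theorem 1). The ratio $(e-1)/(e-2)$ cannot be replaced by $2.282$ (Theorem 2).
- **Nonlinear utilities.** In the same setting, a convex cost of money with slopes in $[\alpha,\beta]$ gives a ratio of at most $1+8\beta/\alpha$ (Theorem 3). Abebe et al. asked whether such a bound holds without a no-overbidding assumption.
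- **Incomplete information.** With independent private values and hidden losing bids, every Bayes-Nash equilibrium has ratio at most $2e^2/(e-1)$ (Theorem 4). For this disclosure rule, this answers their question of whether overbidding can be controlled beyond full information.
- **A limit on robustness.** With public bids and ties broken by lottery, the price of anarchy is $\Theta(\sqrt n)$ (Theorem 5). The lower bound uses pure strategies and full information, so any constant guarantee needs some restriction on the rules.

## 2 Model and Preliminaries

We use the model of Abebe et al. (2022). There are $n\ge2$ participants and $n$ rounds. Participant $i$ has value $v_i^t$ for the pot of round $t$, where $v_i^1\ge\dots\ge v_i^n\ge0$. She is *active* until she wins a pot. Throughout,
$$\delta=\frac1{n-1},\qquad q=1+\delta,\qquad\text{so that}\qquad \frac1q=1-\frac1n,\quad \frac\delta q=\frac1n,\quad q^{n-1}\le e.$$

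### 2.1 First-Price Roscas

In round $t$, every active participant submits a nonnegative bid. A highest bidder wins and pays her bid, the *price* $p_t$. Each of the other $n-1$ participants, active or not, receives the rebate $\delta p_t$.

A quasilinear participant's utility is her value for the pot she wins, less her payment, plus her rebates. The welfare $\mathrm{Wel}$ is the sum of utilities. Since payments cancel, $\mathrm{Wel}=\sum_t w_t$, where $w_t$ is the value of pot $t$ to its winner. The benchmark is $\mathrm{OPT}=\max_\sigma\sum_i v_i^{\sigma(i)}$, over permutations $\sigma$. The *price of anarchy* (PoA) is the supremum of $\mathrm{OPT}/\mathrm{Wel}$ over instances and equilibria.

A *monitoring scheme* specifies what is announced after each round, and bids may depend on past announcements. *Outcome monitoring* announces the winner and the price. *Full monitoring* also announces every bid.

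**Definition 1.** A *deterministic equilibrium* is a pure Nash equilibrium of the full-information game, under any deterministic tie-breaking rule and any deterministic monitoring scheme.

The proof of the $10.18$ bound works in this setting: it labels each participant by the round she wins. Like that proof, we do not require subgame perfection.

**Roadmap.** Section 3 gives the upper and lower bounds for deterministic equilibria. Section 4 treats randomization and private values, and Section 5 lists open problems. Deferred proofs are in Appendices B and C.

## 3 Deterministic Equilibria

Label the participants so that participant $t$ wins round $t$. Then $w_t=v_t^t$. Define
$$d_t=q\,p_t,\qquad R_t=\delta\sum_{s>t}p_s=\frac1n\sum_{s>t}d_s.$$
Here $d_t$ is the price plus the rebate that the winner forgoes, and $R_t$ is the total rebate she collects after winning.

### 3.1 Proof Template: Two Deviations

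A participant can try to win earlier, or she can prepare to win later. For the first deviation we follow Paes Leme, Syrgkanis and Tardos (2012): she plays as in equilibrium until a chosen round and then outbids its winner. For the second, she bids so as to be indifferent between winning and losing. This device is familiar from Richman games (Lazarus et al. 1996) and from maxmin bidding in fair division (Van Essen and Wooders 2021).

**Definition 2.** The *security levels* of participant $i$ are $m_i^n=v_i^n$ and $m_i^t=v_i^t/n+m_i^{t+1}/q$ for $t<n$. Her *secure bids* are $b_i^n=0$ and $b_i^t=(v_i^t-m_i^{t+1})/q$ for $t<n$. By convention, $m_i^{n+1}=0$.

Each $m_i^t$ with $t\le n$ is a convex combination of $v_i^t,\dots,v_i^n$, so secure bids are nonnegative. For $t<n$ they satisfy
$$v_i^t-b_i^t=\delta b_i^t+m_i^{t+1}=m_i^t.\tag{1}$$

**Lemma 1.** *In a deterministic equilibrium, $p_n=0$ and*
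$$v_i^t\le w_i-d_i+d_t+R_t\qquad\text{for all }t<i,\tag{2}$$
$$w_i-d_i+qR_i\ge m_i^{i+1}\qquad\text{for all }i.\tag{3}$$

*Proof.* The last winner faces no rival, so $p_n=0$. This also gives (3) for $i=n$.

Let $t<i$. From round $t$ on, participant $i$ earns $w_i-d_i+\delta p_t+R_t$ in equilibrium. By bidding $p_t+\varepsilon$ in round $t$ she would earn at least $v_i^t-p_t-\varepsilon$. Letting $\varepsilon\to0$ gives (2).

Now let $i<n$ use her secure bids from round $i$ on. Whenever she loses a round $t$, its price is at least $b_i^t$. By (1) and backward induction, she earns at least $m_i^i$ from round $i$ on. Hence
$$w_i-p_i+R_i\ge m_i^i=w_i/n+m_i^{i+1}/q.\tag{4}$$
Subtracting $w_i/n$ and multiplying by $q$ shows that (4) is equivalent to (3). ∎

These conditions characterize equilibrium outcomes. The converse is proved in Appendix B.1.

**Lemma 2.** *Suppose that values and nonnegative prices satisfy $p_n=0$, (2) and (3). Let ties favor the lowest index. Under outcome or full monitoring, there is a pure Nash equilibrium in which each participant $t$ wins round $t$ at price $p_t$.*

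### 3.2 Bounding Welfare

We reduce the welfare bound to a linear inequality about one monotone sequence,
$$M_t=\min_{s\le t}\,(d_s+R_s).$$

**Lemma 3.** *In a deterministic equilibrium, $M_1\ge\dots\ge M_n=0$. Moreover, $d_i\le M_i$ for all $i$, and $v_i^t\le w_i-d_i+M_t$ for all $t<i$.*

*Proof.* The first claim holds because $d_n=R_n=0$. For $s\le t<i$ we have $v_i^t\le v_i^s$, so (2) gives the last claim. Taking $t=i-1$ and using $v_i^{i-1}\ge w_i$ yields $d_i\le M_{i-1}$ for $i\ge2$. Since also $d_i\le d_i+R_i$, we get $d_i\le M_i$ for all $i$. ∎

Fix the constants
$$c=\frac1{e-2},\qquad \rho=1+c=\frac{e-1}{e-2},\qquad k_\Delta=\max\{0,\,1-c(q^\Delta-1)\}\quad(\Delta\ge0).$$
Note that $0\le k_\Delta\le1$. For $j\ge i$, define the linear form
$$G_{ij}(M)=k_{j-i}M_i+(1-k_{j-i})\,\delta\sum_{s>i}M_s-M_j,$$
and put $G_{ij}=0$ for $j<i$. Write $r_i=qR_i=\delta\sum_{s>i}d_s$. The next lemma bounds the gain from moving participant $i$ to round $j$.

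**Lemma 4.** *In a deterministic equilibrium, for all $i$ and $j$,*
$$v_i^j-\rho w_i\le M_j-(\rho d_i-cr_i)+G_{ij}(M).$$

*Proof.* Suppose $j<i$. By (3), $w_i\ge d_i-r_i$. Lemma 3 then gives
$$v_i^j-\rho w_i\le M_j-d_i-cw_i\le M_j-(\rho d_i-cr_i).$$

Suppose $j=i+\Delta$ with $\Delta\ge0$, and abbreviate $v=v_i^j$ and $k=k_\Delta$. In the convex combination defining $m_i^{i+1}$, rounds $i+1,\dots,j$ have total weight at least $1-q^{-\Delta}$. So (3) gives $w_i-(1-q^{-\Delta})v\ge d_i-r_i$. Consider the identity
$$\rho w_i-v=(\rho-k)\big(w_i-(1-q^{-\Delta})v\big)+k(w_i-v)+\big(c-(\rho-k)q^{-\Delta}\big)v.$$
The second term is nonnegative because $w_i\ge v$. The third is nonnegative because $k\ge\rho-cq^\Delta$. Therefore
$$v-\rho w_i\le-(\rho-k)(d_i-r_i)=-(\rho d_i-cr_i)+kd_i+(1-k)r_i.$$
Since $d_s\le M_s$ for every $s$, we have $kd_i+(1-k)r_i\le M_j+G_{ij}(M)$. ∎

To eliminate the prices, we use the weights
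$$\lambda_t=c\big((e+\delta)q^{1-t}-q\big).$$

**Lemma 5.** *In a deterministic equilibrium, $\sum_t(\rho d_t-cr_t)\ge\sum_t\lambda_tM_t$.*

*Proof.* We have $\lambda_1=\rho$ and $\lambda_{t+1}=\lambda_t/q-c\delta$. By induction, $\lambda_t+\frac1n\sum_{s<t}\lambda_s=\rho-c\delta(t-1)$. Exchanging the order of summation gives
$$\sum_t(\rho d_t-cr_t)=\sum_t\big(\rho-c\delta(t-1)\big)d_t=\sum_t\lambda_t(d_t+R_t).$$
For $t<n$, we have $d_t+R_t\ge M_t$, and $\lambda_t\ge0$ because $q^t\le e$. For $t=n$, both $d_n+R_n$ and $M_n$ vanish. ∎

What remains is linear in $M$, so it can be checked on step vectors. For $1\le Y\le n-1$, let $\mathbf 1_Y$ consist of $Y$ ones followed by $n-Y$ zeros, and set
$$\mu=\min\{Y,n-Y\},\qquad H_Y=\mu-\tfrac56\,\delta\mu\big(\mu-\tfrac12\big).$$
The following two estimates do not involve the game. They are proved in Appendices B.2 and B.3.

**Lemma 6.** *For every permutation $\sigma$ and every $1\le Y\le n-1$, $\ \sum_iG_{i\sigma(i)}(\mathbf 1_Y)\le H_Y$.*

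**Lemma 7.** *For every $1\le Y\le n-1$, $\ \sum_{t\le Y}(\lambda_t-1)\ge H_Y$.*

We can now prove the main result.

**Theorem 1.** *For every $n\ge2$, every deterministic equilibrium of the first-price rosca with quasilinear participants satisfies*
$$\mathrm{OPT}\le\frac{e-1}{e-2}\,\mathrm{Wel}.$$

*Proof.* Let $\sigma$ be an optimal assignment. Sum Lemma 4 over $i$ with $j=\sigma(i)$, and apply Lemma 5:
$$\mathrm{OPT}-\rho\,\mathrm{Wel}\le F(M):=\sum_t(1-\lambda_t)M_t+\sum_iG_{i\sigma(i)}(M).$$
The function $F$ is linear, and Lemmas 6 and 7 give $F(\mathbf 1_Y)\le0$ for $1\le Y\le n-1$. By Lemma 3, $M=\sum_{Y=1}^{n-1}(M_Y-M_{Y+1})\mathbf 1_Y$ with nonnegative coefficients. Hence $F(M)\le0$. ∎

### 3.3 A Nearly Matching Example

By Lemma 2, a lower bound needs only prices and values. In the following example, early winners overbid by exactly the rebates they will collect. They keep out a group that would value the early pots.

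**Example 1.** Let $n=8A$. Define the prices backward in time by
$$d_t=\begin{cases}0,&t>7A,\\ 1,&6A<t\le7A,\\ \max\{1-R_t,\,R_t\},&t\le6A.\end{cases}$$
There are three groups of participants.

- An *early* participant $i\le6A$ has value $d_i$ before round $i$, value $d_i-R_i$ in round $i$, and value $0$ afterward.
- A *middle* participant $i=7A-U$, where $0\le U<A$, has value $(1-U/n)q^{2U}$ through round $7A+U$, and value $0$ afterward.
- A *late* participant $i>7A$ has value $1$ through round $7A$, and value $0$ afterward.

**Theorem 2.** *With quasilinear participants, Example 1 is the outcome of a deterministic equilibrium. As $n\to\infty$,*
$$\frac{\mathrm{OPT}}{\mathrm{Wel}}\ \ge\ \frac{J+\frac27e^{3/4}}{J+\frac34-\ln\frac74}-o(1),\qquad\text{where }J=\frac{11e^{1/4}-12}{16}.$$
*The constant on the right exceeds $2.282$.*

The calculation is in Appendix B.4.

### 3.4 Extension to Nonlinear Utilities

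Following Abebe et al., suppose that a net payment $x$ in a round costs a participant $C(x)$. Here $C$ is convex, $C(0)=0$, and all slopes of $C$ lie in $[\alpha,\beta]$ with $\alpha>0$. We allow kinks. Welfare is still the sum of utilities, so transfers can now reduce it.

**Theorem 3.** *For every such $C$, every deterministic equilibrium of the first-price rosca satisfies $\mathrm{OPT}\le(1+8\beta/\alpha)\,\mathrm{Wel}$. For some such $C$, there is a deterministic equilibrium with ratio $(1+\beta/\alpha)/2$.*

Appendix C gives the proof.

## 4 Relaxing Determinism

We return to quasilinear utilities. Value vectors are now private and independent across participants, with finite means. We consider Bayes-Nash equilibria, possibly mixed, with finite expected prices. These include mixed equilibria under full information.

Ties are broken by a priority order. The order is either fixed or a *lottery*, drawn uniformly in each round after bidding and announced with the result. Monitoring is either outcome or full. Write
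$$W=\mathbb E[\mathrm{Wel}],\qquad P_t=\mathbb E[p_t],\qquad S_t=\sum_{s\ge t}P_s.$$
The ratio of interest is $\mathbb E[\mathrm{OPT}]/W$. As before, $S_n=0$ in equilibrium.

We use the two-step plan of Abebe et al.: relate welfare to payments, then bound the payments. The first step is the bluffing argument of Syrgkanis and Tardos (2012), with rebates included in the accounting. Its proof is in Appendix B.5.

**Lemma 8.** *Every Bayes-Nash equilibrium satisfies $(1-1/e)\,\mathbb E[\mathrm{OPT}]\le W+S_1+\delta\sum_{t=1}^{n-1}S_t$.*

### 4.1 Hidden Losing Bids

When losing bids are hidden, a participant who lowers her bid is noticed only if she would have won. This lets us recover, in expectation, the payment recursion behind Lemma 4 of Abebe et al.

**Lemma 9.** *Under outcome monitoring, every Bayes-Nash equilibrium satisfies $P_t\le\mathbb E[w_t]+\delta S_{t+1}$ for all $t<n$.*

*Proof.* Let participant $i$ follow her strategy until round $t$. If she is active, she draws her prescribed bid $b$ but submits $0$. From the winner, the price and the priority order, she can tell whether $b$ would have won.

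If $b$ would have lost, the announcement is unchanged, and she continues as though she had bid $b$. Her payoff is then the same as in equilibrium. If $b$ would have won, she bids $0$ in any remaining rounds and earns at least $0$ from round $t$ on. Since this deviation is unprofitable,
$$\mathbb E\Big[\mathbf 1\{i\text{ wins round }t\}\Big(w_t-p_t+\delta\sum_{s>t}p_s\Big)\Big]\ge0.$$
Summing over $i$ proves the claim. ∎

**Theorem 4.** *With quasilinear participants, independent values and outcome monitoring, every Bayes-Nash equilibrium has ratio at most $2e^2/(e-1)$. This holds for both fixed and lottery tie-breaking.*

*Proof.* Lemma 9 gives $S_t\le\mathbb E[w_t]+qS_{t+1}$. Hence $S_t\le q^{n-1-t}W$ for $t<n$. The right side of Lemma 8 is therefore at most $\big(1+q^{n-2}+(q^{n-1}-1)\big)W\le2eW$. ∎

### 4.2 Public Losing Bids

If losing bids are visible, a group can require many members to bid high. A lottery then spreads the risk of winning so thinly that small future rebates cover it.

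**Example 2.** Let $n\ge8$ and $K=\lfloor\sqrt{n/2}\rfloor-1$. All values and bids not specified below are zero.

- There are $K$ *urgent* participants, with value $q$ through round $K$.
- There are three *patient* participants, with value $q$ through round $K+2$. While active, they bid $1$ in rounds $K+1$ and $K+2$.
- The remaining participants are *idle*. While active, they bid $1$ in rounds $1,\dots,K$.

If an active idle participant fails to bid $1$ in one of the first $K$ rounds, everyone bids $0$ in all later rounds.

**Theorem 5.** *With quasilinear participants, independent values and full monitoring, every Bayes-Nash equilibrium has ratio at most $(4\sqrt n+3)e/(e-1)$. Under full monitoring and lottery tie-breaking, Example 2 is a pure Nash equilibrium with ratio greater than $\sqrt{n/8}$.*

*Proof.* For the upper bound, fix $t$. From round $t$ on, the $n-t+1$ participants active in round $t$ together earn
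$$\sum_{s\ge t}w_s-\delta(t-1)\sum_{s\ge t}p_s.$$
Any one of them could instead bid $0$ from round $t$ on. She would earn at least $\delta p_t$ if her equilibrium bid would have lost round $t$, and at least $0$ otherwise. Summing the equilibrium conditions over participants gives
$$W\ge\delta(t-1)S_t+\delta(n-t)P_t.$$
Thus $P_t\le W$ for all $t$, and $S_{l+1}\le(n-1)W/l$ for $1\le l<n$. Taking $l=\lceil\sqrt{n-1}\,\rceil$ yields $S_1\le(2\sqrt n+1)W$. The right side of Lemma 8 is at most $W+2S_1$, which gives the bound.

Now consider an urgent or patient participant in Example 2. Whatever she does, the highest bid by others is $1$ in each of the first $K+2$ rounds, and nobody else bids above $0$ later. Each of the first $K+2$ rounds therefore gives her $\delta$ if she does not win it, and at most $q-1=\delta$ if she does. Later rounds give her at most $0$. Her prescribed strategy attains these bounds. The same reasoning applies to an idle participant after round $K$.

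Finally, consider an idle participant who is active in round $t\le K$. The number of active idle participants is $N=n-K-2-t$. Since $n\ge2(K+1)^2$, we have $n-N\le2K+2$ and $N\ge2K(K+1)$. Put $j=K-t+1\le K$. If she complies, she wins one of rounds $t,\dots,K$ with probability $j/N$. Her expected payoff from round $t$ on is then
$$\delta(j+2)-\frac{qj}{N}=\delta\Big(2-\frac{j(n-N)}N\Big)\ge\delta.$$
A first deviation in round $t$ gives her at most $\delta$ in that round and at most $0$ later.

So the profile is an equilibrium. Its welfare is $2q$, while $\mathrm{OPT}=(K+2)q$. The ratio is $(K+2)/2>\sqrt{n/8}$. ∎

## 5 Discussion and Conclusion

For quasilinear participants and deterministic equilibria, the price of anarchy of the first-price rosca lies between $2.282$ and $2.393$. We have not determined the exact constant. Lemmas 1 and 2 reduce that problem to a family of linear programs, one for each $n$ and each assignment.

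Theorems 4 and 5 show that disclosure matters. When ties are broken by lottery, hiding the losing bids changes the worst-case ratio from order $\sqrt n$ to a constant. For mixed equilibria with public bids and a fixed priority order, we prove only $O(\sqrt n)$, and a constant bound may hold.

Both of our large examples rely on threats that need not be credible. It would be interesting to know how much subgame perfection improves the guarantees.

## A Further Related Works

Besley, Coate and Loury (1993, 1994) and Kovsted and Lyk-Jensen (1999) compare bidding roscas with random roscas and other sources of credit. The closest work to ours is Abebe et al. (2022), which builds on the smoothness framework of Syrgkanis and Tardos (2013). That paper also studies up-front, second-price and swap roscas, which we do not revisit.

For sequential first-price auctions with unit-demand bidders and no rebates, Paes Leme, Syrgkanis and Tardos (2012) prove a bound of $2$ for pure subgame-perfect equilibria. Syrgkanis and Tardos (2012) prove $2e/(e-1)$ for independent private values. Feldman, Lucier and Syrgkanis (2013) show that the loss can grow linearly once additive bidders are present. The two upper bounds use the fact that revenue is at most welfare, which can fail in a rosca.

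Van Essen and Wooders (2021) study auctions that assign positions with compensation among the bidders, and relate maxmin play to the Shapley value. We use a guarantee of that kind to constrain arbitrary equilibria.

## B Missing Proofs and Examples

### B.1 Proof of Lemma 2

We use standard minmax threats. As long as all winners and prices have been as prescribed, participant $t$ bids $p_t$ in round $t$. The other active participants bid $h_t=\min\{p_t,b_t^t\}$. Suppose that the first departure from the prescribed winner or price occurs in round $t$.

- If participant $t$ won, or the price exceeded $p_t$, everyone bids $0$ afterward.
- Otherwise, in each later round $s$, the others bid $b_t^s$ if participant $t$ is active, and $0$ if she is not.

Participant $i$ can affect a round $t<i$ only by winning it at a price above $p_t$. She then earns at most $v_i^t-p_t$ from round $t$ on. By (2), this is unprofitable. Participant $n$ cannot gain in round $n$, since $p_n=0$.

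It remains to consider participant $i<n$ in round $i$. If she wins at a price other than $p_i$, she earns at most $w_i-h_i=\max\{w_i-p_i,\,m_i^i\}$ from that round on.

If she loses, she receives $\delta h_i$ and then faces her own secure bids. Winning a later round $s$ costs at least $b_i^s$ and ends all rebates, while losing it pays $\delta b_i^s$. By (1) and backward induction, she earns at most $\delta h_i+m_i^{i+1}\le m_i^i$ from round $i$ on.

By (4), neither payoff exceeds her prescribed payoff $w_i-p_i+R_i$. ∎

### B.2 Proof of Lemma 6

If $i>Y$ or $j<i$, then $G_{ij}(\mathbf 1_Y)=0$. If $i\le j\le Y$, then $G_{ij}(\mathbf 1_Y)\le0$, since $\delta(Y-i)\le1$. So we need only consider *crossing* participants, those with $i\le Y<\sigma(i)$. There are at most $\mu$ of them.

For a crossing participant, put $U=Y-i\ge0$, $Z=\sigma(i)-Y\ge1$ and $\Delta=U+Z$. Different participants have different values of $U$ and different values of $Z$. Her term equals $1-L$, where we call
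$$L=(1-k_\Delta)(1-\delta U)$$
her *loss*. Add dummy terms of loss $1$ until there are exactly $\mu$ terms. We must show that the total loss is at least $\frac56\delta\mu(\mu-\frac12)$.

*Terms with $k_\Delta>0$.* Let $u=\delta U\le1$. By the binomial theorem and $\Delta-1\ge U$,
$$1>1-k_\Delta=c(q^\Delta-1)\ge c\delta\Delta\,(1+u/2).$$
In particular, $c\delta\Delta<2/(2+u)$. Since $c>4/3$ and $(1+u)/(2+u)\le2/3$,
$$L\ge c\delta\Delta\Big(1-\frac{u(1+u)}2\Big)\ge c\delta\Delta-\frac{u(1+u)}{2+u}\ge\frac{\delta(2U+4Z)}3.$$
If there are $x$ such terms, their values of $U$ sum to at least $x(x-1)/2$. Their values of $Z$ sum to at least $x(x+1)/2$. So their total loss is at least $\delta x^2$.

*The other $y=\mu-x$ terms.* A crossing participant with $k_\Delta=0$ has loss $\delta(n-1-U)$. The integers $n-1-U$ are distinct and at least $n-Y\ge\mu$. A dummy has loss $1\ge\delta(2\mu-1)$. So these $y$ terms have total loss at least $\delta\sum_{l=0}^{y-1}(\mu+l)$.

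The total loss, divided by $\delta$, is therefore at least
$$(\mu-y)^2+\mu y+\frac{y(y-1)}2=\mu^2-\Big(\mu+\frac12\Big)y+\frac32y^2\ \ge\ \mu^2-\frac{(\mu+\frac12)^2}6.$$
The last expression exceeds $\frac56\mu(\mu-\frac12)$ by $\mu/4-1/24>0$. ∎

### B.3 Proof of Lemma 7

We first show that
$$q^n\ge e+\delta.\tag{5}$$
For $n=2$ this says $4\ge e+1$. For $n\ge3$, the inequality $\ln(1+\delta)\ge2\delta/(2+\delta)$ gives $n\ln q\ge1+1/(2n-1)$. Hence $q^n\ge e+e/(2n-1)\ge e+\delta$.

Put $\eta_t=\lambda_t-1=c\big((e+\delta)(q^{1-t}-1)+1\big)$. Summing the geometric series and using (5),
$$\sum_{t=1}^n\eta_t=cn\big(1-(e+\delta)q^{-n}\big)\ge0.$$
We claim that
$$\sum_{t\le Y}\eta_t\ge-\sum_{t>n-\mu}\eta_t=\mu-\sum_{l=0}^{\mu-1}\lambda_{n-l}.\tag{6}$$
If $\mu=n-Y$, this restates the previous inequality. Otherwise $\mu=Y<n/2$. The sequence $\theta_t=\eta_t+\eta_{n+1-t}$ is convex and symmetric, and its sum is nonnegative. Its first $Y$ and last $Y$ entries are its $2Y$ largest, so their sum is nonnegative too. Thus $\sum_{t\le Y}\theta_t\ge0$, which is (6).

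By (5), $\lambda_{n-l}\le cq(q^l-1)\le cq(e^{\delta l}-1)$. Let $a=\delta(\mu-\frac12)$, and note that $0<a\le\frac12$. By convexity,
$$\sum_{l=0}^{\mu-1}(e^{\delta l}-1)\le\int_0^{\mu-1/2}(e^{\delta x}-1)\,dx=\frac{e^a-1-a}\delta.$$
The function $(e^a-1-a)/a^2$ is increasing for $a>0$. Hence
$$c\,(e^a-1-a)\le4c\big(\sqrt e-\tfrac32\big)a^2<0.829\,a^2<\tfrac56a^2.$$
Finally, $q(\mu-\frac12)=\mu-\frac12+a\le\mu$. It follows that
$$\sum_{l=0}^{\mu-1}\lambda_{n-l}\le\tfrac56\,\delta q\big(\mu-\tfrac12\big)^2\le\tfrac56\,\delta\mu\big(\mu-\tfrac12\big).$$
Substituting into (6) proves the lemma. ∎

### B.4 Proof of Theorem 2

*Equilibrium.* All values are nonnegative and nonincreasing, and $p_n=0$. We have $d_t+R_t\ge1$ for all $t\le7A$. For $t\le6A$, the quantity $d_t+R_t=\max\{1,2R_t\}$ is nonincreasing in $t$. We check the conditions of Lemma 2 for each group.

- For an early participant, (2) reads $d_i+R_i\le d_t+R_t$, and (3) reads $\delta R_i\ge0$.
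- For a middle participant, (2) reads $1\le d_t+R_t$. Since $7A+U<n$, we have $m_i^{i+1}=(1-q^{-2U})w_i$. Since $R_i=U/n$, this equals $w_i-1+R_i$, and (3) again reads $\delta R_i\ge0$.
- For a late participant, $w_i=d_i=R_i=m_i^{i+1}=0$. So (3) holds, and (2) reads $v_i^t\le d_t+R_t$.

All of these inequalities hold.

*Welfare.* Let $B$ be the sum of $w_i$ over middle participants. Then
$$\frac Bn\to\int_0^{1/8}(1-u)e^{2u}\,du=J.$$
We have $R_{6A}=1/8$. For $t\le6A$, a step backward in time satisfies $1-R_{t-1}=(1-R_t)/q$ when $R_t\le1/2$, and $R_{t-1}=(1+1/n)R_t$ otherwise. The switch occurs after $n\ln\frac74+O(1)$ steps, at a value $1/2+O(1/n)$. Since $\ln\frac74<\frac34$, it follows that
$$R_1\to\tfrac12\exp\big(\tfrac34-\ln\tfrac74\big)=\tfrac27e^{3/4}.$$
Early participants have $w_i=\max\{1-2R_i,0\}$, and late participants have $w_i=0$. Therefore
$$\frac{\mathrm{Wel}}n\to J+\int_0^{\ln(7/4)}\Big(\frac74e^{-x}-1\Big)dx=J+\frac34-\ln\frac74.$$

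*Optimum.* Assign each participant $i\in\{2,\dots,6A\}$ to round $i-1$, and the late participants to rounds $6A,\dots,7A-1$. Assign middle participant $7A-U$ to round $7A+U$, and participant $1$ to round $n$. This assignment has value
$$\sum_{i=2}^{6A}d_i+A+B=nR_1+B.$$
Dividing by $\mathrm{Wel}$ gives the stated limit. Its numerator exceeds $0.7376$ and its denominator is below $0.3232$, so it exceeds $2.282$. ∎

### B.5 Proof of Lemma 8

Fix a measurable rule for selecting an optimal assignment. Participant $i$ draws an independent value profile $\tilde{\mathbf v}$ from the prior. Let $t$ be her round in the optimal assignment for $(\mathbf v_i,\tilde{\mathbf v}_{-i})$, and let $V=v_i^t$.

Before round $t$, she plays the equilibrium strategy of type $\tilde{\mathbf v}_i$. If she is active in round $t$, she bids with density $1/(V-b)$ on $[0,(1-1/e)V]$, or bids $0$ if $V=0$. Afterward she bids $0$.

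Couple this play with an equilibrium run on $(\tilde{\mathbf v}_i,\mathbf v_{-i})$, using the same random choices. That run has the equilibrium distribution and is independent of $(t,V)$. Let $p_s$ be its prices, and let $\tau_i$ be the round that $i$ wins in it. The two plays agree before round $t$. So the deviator's net receipts before round $t$ are at least $\delta\sum_{s<t}p_s-qp_{\tau_i}$.

If $\tau_i<t$, she has also won a pot worth at least $V$. Otherwise, the competing bids in round $t$ are at most $p_t$. Every bid $b>p_t$ then wins and earns $V-b$, so her random bid earns at least $(1-1/e)V-p_t$ in expectation. All her remaining receipts are nonnegative. Her equilibrium utility is therefore at least
$$\mathbb E\Big[(1-1/e)V-P_t+\delta\sum_{s<t}P_s\Big]-q\,\mathbb E[p_{\tau_i}].$$
The pair $(t,V)$ is distributed as her round and value in the optimal assignment. Summing over $i$, and using $q-\delta(n-s)=\delta s$, gives
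$$W\ge(1-1/e)\,\mathbb E[\mathrm{OPT}]-S_1-\delta\sum_s sP_s.$$
Since $S_n=0$, we have $\sum_ssP_s=\sum_{t=1}^{n-1}S_t$. ∎

## C Extension to Nonlinear Utilities

*Proof of Theorem 3.* Label participants by the round they win. Let $C_t=C(p_t)$ be the cost of the price in round $t$. Let $g_t=-C(-\delta p_t)$ be the utility of its rebate. Comparing $C$ with a supporting line at $0$ gives $g_t\le\delta C_t$. The slope bounds give $g_t\ge(\alpha/\beta)\delta C_t$.

Participant $i$ has utility $u_i=w_i-C_i+\sum_{s\ne i}g_s$. She could bid $0$ from round $i$ on, so $u_i\ge\sum_{s<i}g_s$. Hence
$$\mathrm{Wel}\ge\frac\alpha\beta\,\delta\sum_s(n-s)C_s.\tag{7}$$
She could also outbid the winner of a round $t<i$. As $C$ is continuous, this gives
$$v_i^t-C_t\le w_i-C_i+\sum_{s\ge t,\,s\ne i}g_s\le u_i.\tag{8}$$
For $t\ge i$ we have $v_i^t\le w_i\le u_i+C_i$. Summing along an optimal assignment,
$$\mathrm{OPT}\le\mathrm{Wel}+2\sum_sC_s.$$
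By (7), it now suffices to prove
$$\sum_s(n-s)C_s\ge\frac{n-1}4\sum_sC_s.\tag{9}$$
For $n=2$ this holds because $p_2=0$.

Let $n\ge3$. Since $v_i^t\ge w_i$ for $t<i$, (8) implies
$$C_i-C_t\le\delta\sum_{s\ge t,\,s\ne i}C_s.$$
Sum this over all pairs $t<i$. On the left, $C_s$ has coefficient $(n-1)-2(n-s)$. On the right, it is absent for the $s-1$ pairs with $i=s$, and for the $\binom{n-s}2\ge n-s-1$ pairs with $t>s$. Its coefficient on the right is thus at most $\delta\big(\binom n2-(n-2)\big)\le(n-1)/2$. Rearranging gives (9).

For the lower bound, take two participants, each with values $(1,0)$. Let $C(x)=\beta x$ for $x\ge0$ and $C(x)=\alpha x$ for $x<0$. Both participants bid $1/(\alpha+\beta)$ in round $1$, and the loser bids $0$ in round $2$. Winning and losing at this price both give utility $\alpha/(\alpha+\beta)$, and a higher bid gives less. This is an equilibrium with welfare $2\alpha/(\alpha+\beta)$, while $\mathrm{OPT}=1$. ∎
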